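\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KL}[2]{D_{\mathrm{KL}}[#1\|#2]}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Gap}{Gap}

\title{A cube law for temperature sweeps in soft Q-learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The best transportation inequality for the policies of a Markov decision process (MDP) is its reward--KL frontier. Richemond and Maginnis suggested estimating such inequalities by running soft Q-learning at several temperatures. We determine how well this can work. For returns in $[0,1]$ and KL budgets up to $q\ge1$, the minimax error after $n\ge q$ exact, adaptively chosen runs is $\Theta(q/n^3)$, whatever the horizon and the numbers of states and actions. Convexity alone gives order $n^{-2}$, and in the bandit case the error is $e^{-\Theta(\sqrt n)}$. The cube law also governs policies. Linear combinations of $n$ soft Q-functions are $O(q/n^3)$-optimal at every temperature within the budget, and a two-step example shows that no choice of temperatures and coefficients does better.
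\end{abstract}

\section{Introduction and setting}

Soft Q-learning and entropy-regularized policy gradients solve the same problem \cite{schulman}. Richemond and Maginnis \cite{rm} trace this to the Donsker--Varadhan formula. They also deduce a transportation inequality: a bound $f$ on the cumulant generating function of the centered return limits the gain of a policy at KL divergence $t$ to $(f^*)^{-1}(t)$. They remark that one might estimate $f$ from several temperatures, and even recover the reward distribution by Laplace inversion.

Each temperature costs a training run, so we ask how many are needed. A sweep has two uses:
\begin{itemize}
\item \emph{Tracing the frontier}, that is, finding the best return for each KL budget.
\item \emph{Producing policies} at new temperatures without retraining, for instance by combining the logits of trained models \cite{dera}.
\end{itemize}
Throughout, the largest budget $q\ge 1$ and the number of runs $n\ge1$ satisfy $n\ge\log^2q$, which includes all $n\ge q$. Put
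\begin{equation}
\rho(n,q)=\frac{\log(1+q/n)}{n^2},\qquad\text{so that}\qquad \rho(n,q)=\Theta(q/n^3)\quad\text{for }n\ge q .
\end{equation}
Our contributions are the following.
\begin{enumerate}
\item The minimax error for the frontier is $\Theta(\rho(n,q))$. The upper bound is independent of the size of the MDP. The lower bound holds for randomized algorithms, already in contextual bandits with two actions and binary rewards (Propositions \ref{upper} and \ref{lower}).
\item Linear combinations of $n$ soft Q-functions attain the same rate. For $n\ge q$ this cannot be improved, even when the MDP is known (Propositions \ref{upper} and \ref{blend}).
\item In the one-state bandit treated rigorously in \cite{rm}, the minimax error is $e^{-\Theta(\sqrt n)}$ for $n\ge q^2$ (Proposition \ref{bandit}). A single random transition thus raises the number of runs for accuracy $\varepsilon$ from $\log^2(1/\varepsilon)$ to $\varepsilon^{-1/3}$.
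\end{enumerate}

We write an episodic MDP as its finite tree of histories. Each leaf carries a return $R\in[0,1]$. Each internal node $x$ is a \emph{decision} node or a \emph{chance} node, and has a law $p(\cdot|x)$ on its children. This is the reference policy $\mu$ at decision nodes and the transition law at chance nodes. Children of probability zero are deleted. We write $\E_x$ for the expectation over a child $Y\sim p(\cdot|x)$. A discounted problem truncated at any depth has this form, with chance nodes that stop with probability $1-\gamma$ and pay the current reward.

A policy $\pi$ replaces $p$ at the decision nodes and induces a trajectory law $\PP_\pi$. Its return, its divergence and the \emph{frontier} are
\begin{equation}
J(\pi)=\E_{\pi}R,\qquad D(\pi)=\KL{\PP_\pi}{\PP_\mu},\qquad \Phi(t)=\max\{J(\pi):D(\pi)\le t\}.
\end{equation}
At inverse temperature $\lambda=1/\beta$, the soft Bellman equation multiplied by $\lambda$ reads
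\begin{equation}\label{bellman}
F_x(\lambda)=\begin{cases}\lambda R&\text{at a leaf},\\ \E_xF_Y(\lambda)&\text{at a chance node},\\ \log\E_xe^{F_Y(\lambda)}&\text{at a decision node}.\end{cases}
\end{equation}
We drop the subscript at the root. The soft-optimal policy is $\pi_\lambda(y|x)=p(y|x)e^{F_y(\lambda)-F_x(\lambda)}$, and the regularized optimality gap of a policy $\pi$ is
\[
\Gap_\lambda(\pi)=F(\lambda)/\lambda-\big(J(\pi)-D(\pi)/\lambda\big).
\]
Set $d(\lambda)=D(\pi_\lambda)$, and call $\lambda>0$ \emph{admissible} if $d(\lambda)\le q$.

A \emph{run} at $\lambda\ge0$ reports the exact pair $(J(\pi_\lambda),d(\lambda))$. An algorithm knows $q$, sees only these reports, and may choose its runs adaptively. A \emph{blend} of the runs $\lambda_1,\dots,\lambda_n$ is a policy
\begin{equation}
\hat\pi(y|x)\ \propto\ p(y|x)\exp\Big(\sum_ic_iF_y(\lambda_i)\Big)\ \propto\ p(y|x)\prod_i\Big(\frac{\pi_{\lambda_i}(y|x)}{p(y|x)}\Big)^{c_i},
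\end{equation}
with real coefficients $c_i$ that do not depend on the node. The letters $c,C$ and the $O(\cdot)$ notation refer to positive absolute constants.

\section{The soft value as a function of temperature}

\subsection{Legendre transform and the frontier}

We first recall the standard duality \cite{ziebart,neu,rm}. Let $m_x$ be the expected return of $\mu$ from $x$. Put $\sigma_x^2=\Var_x(m_Y)$ at decision nodes and $\sigma_x^2=0$ at chance nodes. Let $v_x=\sigma_x^2+\E_xv_Y$, with $v_x=0$ at leaves, so that $v_x$ is the expected sum of squared advantages. Differentiating \eqref{bellman} and using the law of total variance, we get
\begin{equation}\label{moments}
F_x'(0)=m_x,\qquad F_x''(0)=v_x\le\Var_\mu(R\,|\,x)\le m_x(1-m_x)\le\tfrac14 .
\end{equation}
The functions $z\mapsto F_x(\lambda+z)-F_x(\lambda)$ solve \eqref{bellman} with reference policy $\pi_\lambda$. Any statement at $0$ therefore transfers to every $\lambda$, and we call this \emph{recentering}. It gives
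\begin{equation}\label{basic}
F'(\lambda)=J(\pi_\lambda)\in[0,1],\qquad 0\le F''\le\tfrac14 .
\end{equation}

\begin{proposition}\label{duality}
\textbf{Duality.} For $\lambda>0$ and $t\ge0$,
\begin{equation}
\lambda\Gap_\lambda(\pi)=\KL{\PP_\pi}{\PP_{\pi_\lambda}},\qquad d(\lambda)=\lambda F'(\lambda)-F(\lambda),\qquad \Phi(t)=\inf_{\lambda>0}\frac{F(\lambda)+t}{\lambda}.
\end{equation}
If $\lambda$ is admissible, then $F(\lambda)=\max_{0\le t\le q}[\lambda\Phi(t)-t]$.
\end{proposition}

\begin{proof}
Along a trajectory, the increments $F_y-F_x$ sum to $\lambda R-F(\lambda)$. They have mean zero at chance nodes and equal $\log(\pi_\lambda/p)$ at decision nodes. Taking expectations under $\pi$ gives the first identity, and $\pi=\pi_\lambda$ gives the second.

It follows that $\lambda\Phi(t)-t\le F(\lambda)$, with equality at $t=d(\lambda)$. This proves the last claim, and the formula for $\Phi(t)$ when $t=d(\lambda)$ for some $\lambda>0$. For $t=0$, let $\lambda\to0$. In the remaining case $d<t$ everywhere, so $\Phi(t)\ge J(\pi_\lambda)\ge F(\lambda)/\lambda$, and we let $\lambda\to\infty$.
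\end{proof}

So the best function $f$ for policies is $F(\lambda)-\lambda J(\mu)$. Since $d'=\lambda F''$ and $F\ge0$, we also have
\begin{equation}\label{budget}
d(\lambda)=\int_0^\lambda sF''(s)\,ds\le\lambda,\qquad \Big(\frac{F(\lambda)+t}{\lambda}\Big)'=\frac{d(\lambda)-t}{\lambda^2}.
\end{equation}

\subsection{Horizon-free regularity}

In a bandit, $e^F$ is a Laplace transform. With chance nodes it need not be, and termwise bounds on the derivatives of \eqref{bellman} grow with the horizon. We avoid this growth by carrying a quadratic term through the induction.

\begin{proposition}\label{complex}
\textbf{Complex temperatures.} Every $F_x$ extends analytically to a neighborhood of the disc $|z|\le\frac13$. Define
\[
G_x=F_x(z)-zm_x,\qquad \delta_x=F_x(z)-\E_xF_Y(z),\qquad T_x=|\delta_x|+\E_xT_Y,
\]
with $T_x=0$ at leaves. On this disc, $|G_x|\le T_x\le2|z|^2v_x$.
\end{proposition}

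\begin{proof}
We have $|G_x|\le T_x$ because $G_x=\delta_x+\E_xG_Y$. We prove analyticity together with
\begin{equation}\label{induction}
T_x+2|G_x|^2\le2|z|^2v_x
\end{equation}
by induction from the leaves, where both sides vanish. At a chance node $\delta_x=0$, and Jensen's inequality applies.

At a decision node, the induction hypothesis and \eqref{moments} give $|G_Y|\le\frac1{18}$. Put $\bar G=\E_xG_Y$ and
\[
\xi=F_Y-\E_xF_Y=z(m_Y-m_x)+G_Y-\bar G .
\]
Then $|\xi|\le\frac49$ and $s:=\E_x|\xi|^2\le(\frac16+\frac1{18})^2<0.05$. In this range $|e^\xi-1-\xi|\le0.6|\xi|^2$, so $|\E_xe^\xi-1|\le0.6s\le0.03$. The principal logarithm $\delta_x=\log\E_xe^\xi$ is therefore analytic, agrees with \eqref{bellman} for real $z$, and satisfies $|\delta_x|\le0.62s\le0.031$. Hence
\begin{align*}
|\delta_x|+2|\bar G+\delta_x|^2&\le2|\bar G|^2+|\delta_x|\big(1+4|\bar G|+2|\delta_x|\big)\\
&\le2|\bar G|^2+s\\
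&\le2|\bar G|^2+2\E_x|G_Y-\bar G|^2+2|z|^2\sigma_x^2\\
&=2\E_x|G_Y|^2+2|z|^2\sigma_x^2 .
\end{align*}
Add $\E_xT_Y$ and apply \eqref{induction} to the children.
\end{proof}

The same device controls the third derivative. As a by-product, it identifies the best constant in the sub-Gaussian bound $\sqrt{2Kt}$ of \cite{rm} as $t\to0$.

\begin{proposition}\label{third}
\textbf{Self-concordance and small budgets.} We have $|F'''|\le3F''$ everywhere. Consequently, with $v=F''(0)$, every $t\ge0$ satisfies
\begin{equation}\label{bernstein}
\sqrt{2vt}-\tfrac32t\ \le\ \Phi(t)-J(\mu)\ \le\ \sqrt{2vt}+t .
\end{equation}
\end{proposition}

\begin{proof}
Let $\kappa_x=F_x'''(0)$. We show by induction that $|\kappa_x|+\frac32v_x^2\le3v_x$. Leaves are trivial, and chance nodes follow from Jensen's inequality. At a decision node,
\[
\kappa_x=\E_x\kappa_Y+3\Cov_x(m_Y,v_Y)+\E_x(m_Y-m_x)^3 .
\]
Let $\alpha=\max(m_x,1-m_x)$. The last term is at most $\alpha\sigma_x^2$ in absolute value. Also $2|\Cov_x(m_Y,v_Y)|\le\sigma_x^2+\Var_x(v_Y)$ and $v_x^2\le(\E_xv_Y)^2+2v_x\sigma_x^2$. Using \eqref{moments},
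\[
|\kappa_x|+\tfrac32v_x^2\le\E_x\big[|\kappa_Y|+\tfrac32v_Y^2\big]+\sigma_x^2\big(\tfrac32+\alpha+3\alpha(1-\alpha)\big)\le3\E_xv_Y+\tfrac{17}6\sigma_x^2\le 3v_x .
\]
Recentering gives $|F'''|\le3F''$, so $ve^{-3\lambda}\le F''(\lambda)\le ve^{3\lambda}$ for $\lambda\ge0$.

Integrate twice, and use $e^{-s}-1+s\ge s^2/(2+s)$ for $s\ge0$ and $e^s-1-s\le s^2/(2-2s/3)$ for $0\le s<3$. With $\beta=1/\lambda$ this gives
\[
\frac v{2\beta+3}\le\frac{F(\lambda)}\lambda-J(\mu)\le\frac v{2(\beta-1)},
\]
where the upper bound requires $\beta>1$. Add $t\beta$ and minimize over $\beta$.
\end{proof}

\subsection{Interpolating values and policies}

\begin{proposition}\label{interp}
\textbf{Local interpolation.} Let $\lambda$ and $k\ge2$ distinct points $\lambda_1,\dots,\lambda_k$ lie in an interval of length at most $\frac19$. Let $c_i=\prod_{j\ne i}\frac{\lambda-\lambda_j}{\lambda_i-\lambda_j}$, let $\hat\pi$ be the corresponding blend, and put $\eta=\prod_i\frac92|\lambda-\lambda_i|$. Then
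\begin{equation}
\Big|\sum_ic_iF(\lambda_i)-F(\lambda)\Big|\le\tfrac29\eta F''(\lambda),\qquad \KL{\PP_{\hat\pi}}{\PP_{\pi_\lambda}}\le\tfrac43\eta F''(\lambda).
\end{equation}
\end{proposition}

\begin{proof}
Since $\sum_ic_i=1$, recentering does not change $\hat\pi$, so we may take $\lambda=0$. The functional $\Lambda g=\sum_ic_ig(\lambda_i)-g(0)$ vanishes on affine functions. For $g$ analytic near the disc, Hermite's formula \cite[Chapter 11]{trefethen} states that
\[
\Lambda g=-\frac1{2\pi i}\oint_{|z|=1/3}\frac{\omega(0)}{\omega(z)}\,g(z)\,\frac{dz}z,\qquad\omega(z)=\prod_j(z-\lambda_j).
\]
On this circle $|z-\lambda_j|\ge\frac29$, so $|\Lambda g|$ is at most $\eta$ times the average of $|g|$ over it.

Put $\zeta_x=\Lambda F_x$, $a_x=2|\Lambda\delta_x|$ and $\tau_x=a_x+\E_x\tau_Y$, with $\tau_x=0$ at leaves. Then $\zeta_x=0$ at leaves and $\zeta_x=\Lambda\delta_x+\E_x\zeta_Y$ elsewhere. Proposition \ref{complex} and $\eta\le1$ give
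\[
2|\zeta_x|\le\tau_x\le\tfrac49\eta v_x\le\tfrac12 .
\]
At the root this is the first claim.

For the second, note that $\hat\pi(y|x)\propto p(y|x)e^{\zeta_y}$. Let $K_x$ be the trajectory divergence of $\hat\pi$ from the reference, starting at $x$. We claim that
\begin{equation}\label{onestep}
K_x+2\zeta_x\le a_x+\log\E_xe^{K_Y+2\zeta_Y}.
\end{equation}
At chance nodes this is Jensen's inequality. At a decision node, write $\hat\E_x$ for the expectation under $\hat\pi(\cdot|x)$. The one-step divergence is $\chi=\hat\E_x\zeta_Y-\log\E_xe^{\zeta_Y}\le\hat\E_x\zeta_Y-\E_x\zeta_Y$. By the Donsker--Varadhan formula,
\[
K_x=\hat\E_xK_Y+2\chi-\chi\le\hat\E_x[K_Y+2\zeta_Y]-\chi-2\E_x\zeta_Y\le\log\E_xe^{K_Y+2\zeta_Y}-2\E_x\zeta_Y,
\]
which gives \eqref{onestep}. Induction now yields $e^{K_x+2\zeta_x}\le1+2\tau_x$, because
\[
e^{a_x}(1+2\tau_x-2a_x)\le e^{a_x}(1-a_x)(1+2\tau_x)\le1+2\tau_x .
\]
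Hence $K_x\le3\tau_x\le\frac43\eta v_x$.
\end{proof}

\section{Temperature sweeps and the cube law}

\subsection{An optimal sweep}

\begin{proposition}\label{upper}
\textbf{Upper bound.} There is a deterministic algorithm that, on every MDP, makes at most $n$ runs and returns a function $\hat\Phi$ and the coefficients of blends $(\hat\pi_\lambda)_{\lambda>0}$ such that
\begin{equation}
\sup_{0\le t\le q}|\hat\Phi(t)-\Phi(t)|\le C\rho(n,q),\qquad\sup_{\lambda\ \mathrm{admissible}}\Gap_\lambda(\hat\pi_\lambda)\le C\rho(n,q).
\end{equation}
\end{proposition}

\begin{proof}
For an integer $M\ge1$, put $\varepsilon=\rho(M,q)$, and note that $\varepsilon\ge\min(q,M)/(2M^3)$. We achieve error $O(\varepsilon)$ with at most $C_1(M+\log q)$ runs, for an absolute constant $C_1$. Since $\log q\le\sqrt n$, the choice $M=\lfloor n/(2C_1)\rfloor$ then proves the claim for $n$ above an absolute constant. For smaller $n$, or if $\varepsilon\ge1$, return $\hat\Phi=0$ and $\hat\pi_\lambda=\mu$, whose errors are at most $1$.

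A run reveals $F$ and $F'$. For an interval $I$, let $\Delta(I)$ be the increment of $F'$ over $I$.

\emph{Step 1: the coldest useful temperature.} By \eqref{budget}, $d$ is nondecreasing and $d(q)\le q$. Bisect the range $[0,1/q]$ of temperatures $\beta$ a total of $\lceil\log_2(1/\varepsilon)\rceil=O(M)$ times, testing whether $d(1/\beta)\le q$. This gives an admissible $b\in[q,2q/\varepsilon]$ such that every admissible $\lambda>b$ satisfies $1/b-1/\lambda\le\varepsilon/q$. Make a run at $b$.

For such $\lambda$ and for $t\le q$, the derivative in \eqref{budget} gives
\[
\frac{F(b)+t}b\le\frac{F(\lambda)+t}\lambda+\varepsilon,\qquad\Gap_\lambda(\pi_b)\le\frac{F(\lambda)}\lambda-\frac{F(b)}b\le\varepsilon .
\]
Moreover $(F(\lambda)+t)/\lambda$ increases beyond the admissible range. So we use $\hat\pi_\lambda=\pi_b$ for $\lambda>b$, and it remains to find $\hat F$ and $\hat\pi_\lambda$ with
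\begin{equation}\label{goal}
|\hat F(\lambda)-F(\lambda)|+\lambda\Gap_\lambda(\hat\pi_\lambda)\le C\varepsilon\lambda\qquad(0<\lambda\le b).
\end{equation}
We then return $\hat\Phi(t)=\inf_{0<\lambda\le b}(\hat F(\lambda)+t)/\lambda$.

\emph{Step 2: interpolation for $\lambda\le M$.} Consider the cells $I_j=[\frac j9,\frac{j+1}9]\cap[0,b]$ of positive length, for $0\le j<9M$. Make runs at their endpoints, and set $\Delta_j=\Delta(I_j)$. For $j\ge1$, apply Proposition \ref{interp} with
\[
k_j=2+\Big\lceil\log_2\max\Big(1,\frac{\Delta_j}{j\varepsilon}\Big)\Big\rceil
\]
points of $I_j$. On this cell $F''\le e^{1/3}\Delta_j/|I_j|$ by Proposition \ref{third}, and $\eta\le9|I_j|2^{-k_j}$. The left side of \eqref{goal} is therefore $O(\Delta_j2^{-k_j})=O(j\varepsilon)=O(\varepsilon\lambda)$. On $I_0$ use $k_0=2+\lceil\log_2(1/\varepsilon)\rceil$ points, one of them $0$. Then $\eta\le9\lambda2^{-k_0}$, and \eqref{goal} follows from $F''\le\frac14$.

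We count the runs. By \eqref{basic} and \eqref{budget}, $\sum_jj\Delta_j\le9\min(q,M)\le18M^3\varepsilon$. H\"older's inequality gives
\[
\sum_{j\ge1}\Big(\frac{\Delta_j}{j\varepsilon}\Big)^{1/4}\le\Big(\frac1\varepsilon\sum_jj\Delta_j\Big)^{1/4}\Big(\sum_{j=1}^{9M}j^{-2/3}\Big)^{3/4}=O(M^{3/4}M^{1/4}).
\]
Since $\log_2\max(1,s)\le Cs^{1/4}$, this step uses $O(M)$ runs.

\emph{Step 3: tangents for $\lambda>M$.} If $b>M$, cut $[M,b]$ into blocks $B=[a,\min(2a,b)]$ with $a=M,2M,4M,\dots$. There are $O(M+\log q)$ blocks, and we make runs at their endpoints. Within a block, keep halving any interval $I$ with $|I|\Delta(I)>\varepsilon a$, at the cost of one run each time.

On a final interval $I$ with left endpoint $l$, take $\hat\pi_\lambda=\pi_l$ and
\[
\hat F(\lambda)=\lambda J(\pi_l)-d(l)=F(l)+(\lambda-l)F'(l).
\]
By convexity, each term in \eqref{goal} is at most $|I|\Delta(I)\le\varepsilon\lambda$.

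An interval halved at depth $k$ has $\Delta(I)>2^k\varepsilon$. The number of halvings in $B$ is thus at most
\[
\sum_{k\ge0}\min\big(2^k,\,2^{-k}\Delta(B)/\varepsilon\big)\le4\sqrt{\Delta(B)/\varepsilon}.
\]
There are $O(\log(1+q/M))$ blocks with $a<q$, and their increments sum to at most $1$. The other blocks have $a\ge\max(M,q)$, and $\Delta(B)\le q/a$ by \eqref{budget}. Cauchy--Schwarz for the first group and a geometric series for the second give
\[
\sum_B\sqrt{\Delta(B)}\le C\sqrt{\log(1+q/M)}=CM\sqrt\varepsilon .
\]
So there are $O(M)$ halvings in all.
\end{proof}

\subsection{A matching lower bound for the frontier}

By analyticity, a change to $F$ cannot be confined to the space between two runs, and one exact report could identify an instance within a finite family. We therefore use a continuous family on which the reports are linear. The next statement is a form of the Gaussian method for Monte Carlo lower bounds \cite{heinrich}.

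\begin{proposition}\label{hidden}
\textbf{Linear measurements of a random vector.} Let $N=4n$, and let $w$ be uniform on $[0,W]^N$. Suppose a randomized algorithm evaluates at most $2n$ adaptively chosen affine functions of $w$, and outputs a set of $\ell_\infty$-diameter at most $W/40$. This set contains $w$ with probability at most $4^{-n}$.
\end{proposition}

\begin{proof}
Fix the random seed, put $k=2n$, and rescale the cube to $[-1,1]^N$. The output then lies in a Euclidean ball of radius $\sqrt N/20$. Let the algorithm output the empty set on answers inconsistent with the cube.

First give it a standard Gaussian input. Conditionally on the answers, the projection of the input on a $k$-dimensional subspace orthogonal to all measured directions is still standard Gaussian. The unit ball of $\mathbb R^k$ has volume at most $(2\pi e/k)^{k/2}$, so the success probability is at most
\[
(2\pi)^{-k/2}(2\pi e/k)^{k/2}(\sqrt N/20)^k=(\sqrt{2e}/20)^k .
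\]
The uniform density on the cube is at most $(\pi e/2)^{N/2}=(\pi e/2)^k$ times the Gaussian density. Finally, $(\pi e/2)\sqrt{2e}/20<\frac12$.
\end{proof}

Both of our examples are built from one component. A \emph{task of difficulty $u\ge0$} is a decision node with two leaves, of returns $1$ and $0$, where the reference picks the first with probability $1/(1+e^u)$. With $\ell(s)=\log(1+e^s)$, its value in \eqref{bellman} is
\[
f_u(\lambda)=\ell(\lambda-u)-\ell(-u),
\]
and any policy has divergence at most $u+1$ there. Set
\begin{equation}\label{params}
N=4n,\qquad L=\max\big(1,\log\tfrac qn\big),\qquad W=\frac{\min(1,q/n)}{250N},\qquad u_j=20Ne^{jL/N}\quad(0\le j\le N).
\end{equation}
We have $L\le n$ and $u_N\le218\max(n,q)$. The spacings $h_j=u_j-u_{j-1}$ increase with $j$, and
\begin{equation}\label{spacing}
h_j\ge20,\qquad h_j/u_j\ge L/(2N),\qquad NW\le1,\qquad NW(u_N+3)\le q .
\end{equation}

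\begin{proposition}\label{lower}
\textbf{Lower bound for the frontier.} For every randomized algorithm making at most $n$ runs, there is a contextual bandit with at most $4n+1$ contexts, two actions and returns in $\{0,1\}$ on which, with probability at least $1-4^{-n}$,
\begin{equation}
\sup_{0\le t\le q}|\hat\Phi(t)-\Phi(t)|>c\,\rho(n,q).
\end{equation}
\end{proposition}

\begin{proof}
For $w\in[0,W]^N$, let the root be a chance node that leads to a task of difficulty $u_j$ with probability $w_j$, for $1\le j\le N$, and to return $0$ otherwise. Then $F^w=\sum_jw_jf_{u_j}$, so each run reports two linear functions of $w$. By \eqref{spacing}, every $\lambda>0$ is admissible.

Suppose that the frontiers of $w$ and $w'$ are both within $\varepsilon$ of $\hat\Phi$ on $[0,q]$. By Proposition \ref{duality}, $g=F^w-F^{w'}$ satisfies $|g(\lambda)|\le2\varepsilon\lambda$. Put $\xi=w-w'$ and choose $i$ with $|\xi_i|=\|\xi\|_\infty$. The second difference
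\[
S=g(u_i+h_i)-2g(u_i)+g(u_i-h_i)
\]
satisfies $|S|\le8\varepsilon u_i$.

Now write $\ell(s)=\max(s,0)+r(s)$, where $0\le r(s)\le e^{-|s|}$. The piecewise linear parts contribute exactly $\xi_ih_i$ to $S$, because $|u_j-u_i|\ge h_i$ for $j\ne i$. Since $\sum_je^{-|\lambda-u_j|}\le2/(1-e^{-20})$ for every $\lambda$, the remainders contribute at most $9\|\xi\|_\infty$ in absolute value. Thus $|S|\ge\|\xi\|_\infty h_i/2$, and
\[
\|\xi\|_\infty\le16\varepsilon u_i/h_i\le32N\varepsilon/L .
\]
Take $\varepsilon=WL/(1280N)$, which is at least $c\rho(n,q)$. The set of $w$ for which $\hat\Phi$ is $\varepsilon$-accurate then has diameter at most $W/40$. By Proposition \ref{hidden}, the success probability is at most $4^{-n}$ on average over $w$, and hence for some $w$.
\end{proof}

\subsection{A matching lower bound for policies}

A training run yields a whole Q-function as well as two numbers. We now show that combining these Q-functions linearly meets the same limit, even when the temperatures and coefficients are chosen with full knowledge of the MDP. The only random transition in the example is the initial context, as with a language model answering a random prompt.

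\begin{proposition}\label{blend}
\textbf{Lower bound for blends.} Let $n\ge q$. There is an MDP with one initial chance node, two binary decisions per episode and returns in $\{0,1\}$ that has the following property. For all $\lambda_1,\dots,\lambda_n\ge0$ there is an admissible $\lambda$ at which every blend $\hat\pi$ of these runs satisfies
\begin{equation}
\Gap_\lambda(\hat\pi)\ge c\,q/n^3 .
\end{equation}
\end{proposition}

\begin{proof}
Use the parameters \eqref{params}, so that $W=q/(1000n^2)$ and $u_N\le218n$. Each context $j=1,\dots,N$ has probability $W$, and the remaining mass leads to return $0$. In context $j$ the agent first chooses between a task of difficulty $u_j$ and one of difficulty $u_j+1$, and the reference makes this choice uniformly. By \eqref{spacing}, every $\lambda>0$ is admissible.

Under $\pi_\lambda$, the log-odds of the first choice in context $j$ are
\[
\theta_j(\lambda)=f_{u_j}(\lambda)-f_{u_j+1}(\lambda)=\psi(\lambda-u_j)-\psi(-u_j)\in[0,1],\qquad\psi(s)=\ell(s)-\ell(s-1).
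\]
The function $\psi$ increases from $0$ to $1$, with $\psi(s)\le e^s$ and $1-\psi(s)\le e^{1-s}$. The $u_j$ are at least $20$ apart. So the vector $\theta(u_i+10)-\theta(u_i-10)\in\mathbb R^N$ is within Euclidean distance $0.01$ of the $i$-th basis vector.

The log-odds vector $\hat\theta$ of any blend lies in the span $U$ of $\theta(\lambda_1),\dots,\theta(\lambda_n)$. The squared distances from the $N$ basis vectors to $U$ sum to $N-\dim U\ge3N/4$. Hence some basis vector, say the $i$-th, is at distance at least $\sqrt3/2$ from $U$. For one of the two values $\lambda=u_i\pm10$, the distance from $\theta(\lambda)$ to $U$ is then at least $0.4$.

The logistic function has slope at least $0.1$ on $[-1,2]$. By Pinsker's inequality, the divergence of $\hat\pi$ from $\pi_\lambda$ at the first choice in context $j$ is at least $0.02\min(1,|\hat\theta_j-\theta_j(\lambda)|^2)$. The chain rule and Proposition \ref{duality} give
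\[
\lambda\Gap_\lambda(\hat\pi)\ge0.02\,W\min\big(1,\|\hat\theta-\theta(\lambda)\|_2^2\big)\ge0.003\,W .
\]
Since $\lambda\le228n$, the claim follows.
\end{proof}

\subsection{Interpretation}

For $n\ge q$, the proofs account for the three powers of $n$ as follows.
\begin{enumerate}
\item The soft value has no features narrower than a constant in $\lambda$, so $n$ runs resolve it up to $\lambda\approx n$. Beyond that point, the budget lets its slope rise by only $q/n$.
\item This rise can be shared among $4n$ tasks, too many to measure. Each leaves an uncertainty of order $q/n^2$ in $F$.
\item The Legendre transform divides this uncertainty by $\lambda\approx n$.
\end{enumerate}

\section{The bandit case and Laplace inversion}

Without chance nodes, $F(\lambda)=\log\E_\mu e^{\lambda R}$. This covers the one-state bandit of \cite{rm}, as well as deterministic episodic problems with a fixed initial state. Here a sweep is far more accurate.

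\begin{proposition}\label{bandit}
\textbf{Root-exponential rate.} Let $n\ge q^2$. On trees without chance nodes, a deterministic algorithm with at most $n$ runs recovers $\Phi$ on $[0,q]$ to within $Ce^{-c\sqrt n}$. Conversely, for every randomized algorithm with at most $n$ runs, there is a one-state bandit on which the error exceeds $e^{-40\sqrt n}$ with probability at least $1-4^{-n}$.
\end{proposition}

\begin{proof}
\emph{Upper bound.} Let $\varepsilon\le\frac12$, and find $b\in[q,2q/\varepsilon]$ as in Step 1 of Proposition \ref{upper}. For $t\le q$, restricting the infimum for $\Phi(t)$ to $[\varepsilon,(1-\varepsilon)b]$ costs $O(\varepsilon)$. This follows from $F''\le\frac14$ at the left end, and from \eqref{budget} and $b\ge q$ at the right end.

Put $Z(z)=\E_\mu e^{z(R-F(b)/b)}$. On $[0,b]$, the function $F$ lies below its chord and above its tangent at $b$, so $e^{-q}\le Z\le1$ there. It follows that $|Z|\le1$ on the strip $0\le\operatorname{Re}z\le b$.

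Cover $[\varepsilon,(1-\varepsilon)b]$ by $O(\log(q/\varepsilon))$ intervals, each no longer than half its distance to $\{0,b\}$. By Cauchy's estimate, interpolating $Z$ at $k$ points of such an interval has error at most $2^{-k}$ on it. If $2^{-k}\le\varepsilon^2e^{-q}/2$, we obtain $F(\lambda)$ to within $\varepsilon^2\le\varepsilon\lambda$, and hence $\Phi$ to within $O(\varepsilon)$.

This takes $O(\log(q/\varepsilon)\,(q+\log(1/\varepsilon)))$ runs. Choose $\varepsilon=qe^{-c\sqrt n}$ with $c$ small, and absorb the factor $q\le\sqrt n$ into the constants. If this $\varepsilon$ exceeds $\frac12$, return $\hat\Phi=0$.

\emph{Lower bound.} Let $N=4n$, $W=1/(2N)$ and $s_j=e^{-j/\sqrt N}$ for $0\le j\le N$. For $w\in[0,W]^N$, put $w_0=\frac12-\sum_{j\ge1}w_j$. The reference picks an arm of return $1$ with probability $\frac12$, and an arm of return $1-s_j$ with probability $w_j$. Then
\[
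Z^w(\lambda):=e^{F^w(\lambda)-\lambda}=\tfrac12+\sum_{j=0}^Nw_je^{-s_j\lambda}\in[\tfrac12,1].
\]
A report is determined by $Z^w$ and its derivative, which are affine in $w$. Every $\lambda>0$ is admissible, since $d(\lambda)\le\lambda-F^w(\lambda)\le\log2$.

Suppose that $\hat\Phi$ is $\varepsilon$-accurate for both $w$ and $w'$, and let $g=Z^w-Z^{w'}$. Proposition \ref{duality} gives $|g(\lambda)|\le2\varepsilon\lambda$, and clearly $|g(\lambda)|\le\frac12e^{-s_N\lambda}$. Multiplying these bounds, $\int_0^\infty g^2\le\varepsilon e^{2\sqrt N}$.

By the M\"untz distance formula \cite[Section 4.2]{borwein}, the $L^2(0,\infty)$ distance from $e^{-s_j\lambda}$ to the span of the other exponentials is
\[
\frac1{\sqrt{2s_j}}\prod_{i\ne j}\frac{|s_i-s_j|}{s_i+s_j}\ \ge\ \frac1{\sqrt2}\prod_{k\ge1}\tanh^2\frac k{2\sqrt N}\ \ge\ \frac1{\sqrt2}e^{-\pi^2\sqrt N/2}.
\]
The last step uses $\int_0^\infty\log\coth(s/2)\,ds=\pi^2/4$. Hence $\|w-w'\|_\infty\le\sqrt{2\varepsilon}\,e^{12\sqrt n}$. For $\varepsilon=e^{-40\sqrt n}$ this is at most $1/(320n)=W/40$, and Proposition \ref{hidden} applies.
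\end{proof}

\section{Related work}

The question comes from the remarks on varying the temperature in \cite{rm}. The equivalence between cumulant bounds and transportation inequalities is classical \cite{bobkov,blm}, and Mroueh \cite{mroueh} applies it to the reward--KL trade-off in alignment. Foster, Block and Misra \cite{foster} bound differences of returns using the same advantage variance $v$ as in \eqref{bernstein}. Their bound is in Hellinger distance and has a logarithmic factor in its second-order term. Schlaginhaufen and Kamgarpour \cite{irl} prove pseudo-self-concordance of the soft value in arbitrary reward directions, with a general constant that is linear in the horizon under stochastic dynamics. Proposition \ref{third} concerns only the temperature direction, where it removes that dependence. Our quadratic induction terms follow the spirit of total-variance arguments such as \cite{azar}.

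Sandwich and chord methods approximate a convex curve to order $n^{-2}$ from $n$ evaluations \cite{rote,chord}. The corresponding count of $\varepsilon^{-1/2}$ solves is standard for regularization paths, and is optimal for general concave parametrizations \cite{giesen,ndiaye}. Step 3 of our sweep is such a method, and adaptive cooling schedules use convexity in a similar way \cite{svv}. Polynomial approximation is known to be much faster for analytic solution paths \cite{dong} and for partition functions without nearby zeros \cite{barvinok}. In our problem the relevant range of $\lambda$ grows as the target error shrinks, and the exponent $3$ comes from balancing the two methods under the KL budget. We know of no earlier minimax rate for temperature sweeps.

Liu et al.\ \cite{dera} introduced decoding-time realignment, which in our terms is a blend of one run. They show that geometric mixing is exact for whole sequences, and use mixing of per-token logits as an approximation. Propositions \ref{upper} and \ref{blend} give the worst-case accuracy of that approximation with $n$ trained models.

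\section{Further work}

For $q>n$ the rate for the frontier is tight, but a factor $\log(1+q/n)$ remains open for blends, since Proposition \ref{blend} with budget $n$ gives only $c/n^2$. Our runs are exact. This strengthens the lower bounds, but leaves open how to divide a sample budget among noisy runs. The examples in Section 3 use reference probabilities that are exponentially small in $n$, and faster rates may hold under a coverage assumption. Finally, Proposition \ref{blend} does not cover coefficients that depend on the state, or nonlinear combinations of Q-functions.

\begin{thebibliography}{99}
\bibitem{azar} M. G. Azar, R. Munos and H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. \emph{Machine Learning} 91, 2013.
\bibitem{barvinok} A. Barvinok. \emph{Combinatorics and Complexity of Partition Functions}. Springer, 2016.
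\bibitem{bobkov} S. Bobkov and F. G\"otze. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. \emph{J. Funct. Anal.} 163, 1999.
\bibitem{borwein} P. Borwein and T. Erd\'elyi. \emph{Polynomials and Polynomial Inequalities}. Springer, 1995.
\bibitem{blm} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{chord} C. Daskalakis, I. Diakonikolas and M. Yannakakis. How good is the Chord algorithm? arXiv:1309.7084, 2013.
\bibitem{dong} Q. Dong, P. Grigas and V. Gupta. Beyond discretization: learning the optimal solution path. arXiv:2410.14885, 2024.
\bibitem{foster} D. J. Foster, A. Block and D. Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. arXiv:2407.15007, 2024.
\bibitem{giesen} J. Giesen, J. M\"uller, S. Laue and S. Swiercy. Approximating concavely parameterized optimization problems. \emph{NIPS}, 2012.
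\bibitem{heinrich} S. Heinrich. Lower bounds for the complexity of Monte Carlo function approximation. \emph{J. Complexity} 8, 1992.
\bibitem{dera} T. Liu et al. Decoding-time realignment of language models. \emph{ICML}, 2024. arXiv:2402.02992.
\bibitem{mroueh} Y. Mroueh. Information theoretic guarantees for policy alignment in large language models. arXiv:2406.05883, 2024.
\bibitem{ndiaye} E. Ndiaye, T. Le, O. Fercoq, J. Salmon and I. Takeuchi. Safe grid search with optimal complexity. arXiv:1810.05471, 2018.
\bibitem{neu} G. Neu, A. Jonsson and V. G\'omez. A unified view of entropy-regularized Markov decision processes. arXiv:1705.07798, 2017.
\bibitem{rm} P. H. Richemond and B. Maginnis. A short variational proof of equivalence between policy gradients and soft Q learning. arXiv:1712.08650, 2017.
\bibitem{rote} G. Rote. The convergence rate of the sandwich algorithm for approximating convex functions. \emph{Computing} 48, 1992.
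\bibitem{irl} A. Schlaginhaufen and M. Kamgarpour. Fast rates for inverse reinforcement learning. arXiv:2605.14599, 2026.
\bibitem{schulman} J. Schulman, X. Chen and P. Abbeel. Equivalence between policy gradients and soft Q-learning. arXiv:1704.06440, 2017.
\bibitem{svv} D. \v{S}tefankovi\v{c}, S. Vempala and E. Vigoda. Adaptive simulated annealing: a near-optimal connection between sampling and counting. \emph{J. ACM} 56, 2009.
\bibitem{trefethen} L. N. Trefethen. \emph{Approximation Theory and Approximation Practice}. SIAM, 2013.
\bibitem{ziebart} B. D. Ziebart. \emph{Modeling Purposeful Adaptive Behavior with the Principle of Maximum Causal Entropy}. PhD thesis, Carnegie Mellon University, 2010.
\end{thebibliography}

\end{document}
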